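# Approximating a Multi-Typical Set with Fewer Densities: Tight Volume Bounds for Long Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of density models can detect anomalies by accepting a batch of $n$ points only when it is typical for every member. Laine and Tomlin, who proposed this test, asked whether its acceptance region is the typical set of a single density, and argued heuristically that it approximately is. We answer the question for long batches, measuring agreement by volume.

Fix a tolerance and an ensemble of smooth positive densities whose maximum-entropy problem is nondegenerate, with $k$ binding members. Replace the ensemble by $L<k$ arbitrary densities, which may be discontinuous and may depend on $n$. For $x,y\ge0$, we prove that precision at least $n^{-x/2-o(1)}$ and recall at least $n^{-y/2-o(1)}$ can be attained together if and only if $\lfloor x\rfloor+\lfloor y\rfloor\ge k-L$. The best possible intersection over union is $n^{-\lceil (k-L)/2\rceil/2}$ up to logarithmic factors, whereas with $k$ densities it tends to one. The assumptions hold, with every member binding, for Gaussian ensembles arbitrarily close to a Gaussian ground truth.

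## 1 Introduction

A typicality test accepts a batch of data when its average log-likelihood under a model has roughly the value that the model predicts (Nalisnick et al., 2019). A learned model may place mass where the data never falls, and its test then accepts anomalies. Laine and Tomlin (2020) address this by training several models and intersecting their typical sets. They call the intersection the *multi-typical set*.

This test requires keeping and evaluating the whole ensemble, so one would like to distill the ensemble into one model. Appendix A.2 of their paper asks whether some density has the multi-typical set as its typical set. It proposes the density that follows the least typical member at each point, and suggests using it as a training target.

For a single test point, the uniform density on the multi-typical set answers the question. For batches the question has substance, because a typical set constrains one sum over the batch and a multi-typical set constrains several. Counting constraints does not settle it. A discontinuous log-density can store several statistics in different groups of its digits, and this turns out to help.

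In this article we determine how much it can help. Our results concern a fixed ensemble satisfying the regularity condition of Section 2.2, a fixed tolerance, and growing batch size. The contributions are as follows:

- We prove a lower bound on the error of any ensemble that has fewer densities than the original has binding members. Nothing is assumed about the new densities beyond finite entropy.
- We construct densities that attain this bound up to logarithmic factors. Together, the two results give all attainable exponents for precision and recall in volume.
- We show that a weighted geometric mean of the members has optimal precision, up to logarithmic factors, among single densities with constant recall.
- We give Gaussian ensembles to which these results apply. On them, the typical set of the least-typical-member density has exponentially small overlap with the multi-typical set.

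## 2 Preliminaries

Let $q$ be a density on $\mathbb R^d$ with finite differential entropy $h(q)$. Its typical set is

$$
T^{(n)}_\epsilon(q)=\Big\{x^n\in(\mathbb R^d)^n:\ \Big|-\frac1n\sum_{i=1}^n\log q(x_i)-h(q)\Big|<\epsilon\Big\}.
$$

Fix such densities $q_1,\dots,q_K$ and a tolerance $\epsilon>0$. As in Section 4 of Laine and Tomlin (2020), the multi-typical set is

$$
A_n=\bigcap_{j=1}^K T^{(n)}_\epsilon(q_j).
$$

Write $f_j=-\log q_j-h(q_j)$. Unless stated otherwise, the positive constants $c,C$, and the meaning of "large $n$", depend only on the ensemble and $\epsilon$.

### 2.1 Distillation

A *student of size $L$* is a set

$$
B=\bigcap_{l=1}^L T^{(n)}_{\epsilon_l}(m_l),
$$

where $m_1,\dots,m_L$ are any densities on $\mathbb R^d$ with finite entropy and $\epsilon_1,\dots,\epsilon_L>0$. Both the densities and the tolerances may depend on $n$. Like Laine and Tomlin, we compare typical sets by volume:

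$$
\text{precision}=\frac{\mathrm{Vol}(A_n\cap B)}{\mathrm{Vol}(B)},\qquad
\text{recall}=\frac{\mathrm{Vol}(A_n\cap B)}{\mathrm{Vol}(A_n)},\qquad
\text{overlap}=\frac{\mathrm{Vol}(A_n\cap B)}{\mathrm{Vol}(A_n\cup B)}.
$$

### 2.2 Binding Members

Some members may be redundant. The relevant ones are found by maximizing entropy subject to $|\mathbb E f_j|\le\epsilon$ for all $j$.

**Definition.** The ensemble is *regular* at tolerance $\epsilon$ if each $q_j$ is positive and continuously differentiable, and there is $\lambda\in\mathbb R^K$ such that:

1. $r\propto\prod_j q_j^{\lambda_j}$ is a probability density under which each $f_j$ has all moments finite;
2. $\mathbb E_r f_j=\epsilon\,\mathrm{sign}(\lambda_j)$ if $\lambda_j\ne0$, and $|\mathbb E_r f_j|<\epsilon$ if $\lambda_j=0$;
3. the constant function $1$ and the $f_j$ with $\lambda_j\neq0$ are linearly independent.

The members with $\lambda_j\ne0$ are *binding*, and $k$ denotes their number. We call $r$ the *pooled density*.

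Condition 2 is the optimality condition of the maximum-entropy problem, with strict complementarity. The following baseline facts follow by standard large-deviation methods.

**Theorem 1.** *Let the ensemble be regular with $k$ binding members, and let $n$ be large.*

*(i) $\mathrm{Vol}(A_n)=\Theta(n^{-k/2}e^{nh(r)})$. The student formed by the binding members, at tolerance $\epsilon$, has overlap tending to one.*

*(ii) The student $T^{(n)}_{1/n}(r)$ has recall $\Theta(1)$ and precision $\Theta(n^{-(k-1)/2})$.*

*(iii) Fix $\epsilon'>0$ and a density $m$ with finite entropy. Suppose that $\mathbb E_r e^{s|\log m|}<\infty$ for some $s>0$, and that $\log m$ is not almost everywhere equal to an affine function of $\log r$. Then $T^{(n)}_{\epsilon'}(m)$ has overlap at most $e^{-cn}$. Here the constants also depend on $m$ and $\epsilon'$.*

*Proof.* See Section A.1.

## 3 Case Study on Gaussian Ensembles

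Let the ground truth be $p=N(0,I_d)$. For $2\le K\le d$ and $\tau>0$, suppose that each model overestimates the variance of one coordinate:

$$
q_j=N\big(0,\ I_d+\tau\,\mathbf e_j\mathbf e_j^\top\big),\qquad j=1,\dots,K.
$$

Then $D_{\mathrm{KL}}(p\Vert q_j)\le\tau^2/4$, so the models can be arbitrarily accurate. With $\theta=\tau/(1+\tau)$,

$$
f_j(x)=\tfrac12\big(|x|^2-\theta x_j^2-d\big).
$$

This ensemble is regular for every $\epsilon>0$, and all $K$ members bind. To see this, set every $\lambda_j$ equal to $\lambda_*=d/(K(d+2\epsilon))$. The pooled density is Gaussian, and

$$
\mathbb E_r\sum_j f_j=\tfrac12(d/\lambda_*-Kd)=K\epsilon .
$$

By symmetry each $f_j$ has mean $\epsilon$. If $\sum_jc_jf_j$ is constant, then $\theta c_j=\sum_ic_i$ for every $j$, which forces $c=0$.

Now consider the least-typical-member density, $m(x)\propto\exp(-f_{j(x)}(x))$, where $j(x)$ maximizes $|f_j(x)|$. Its logarithm grows quadratically, so it satisfies the moment assumption of Theorem 1(iii). Suppose $\log m$ were affine in $\log r$. Then some $f_j$ would equal an affine function of $\sum_i f_i$ on a set of positive volume, and hence everywhere, since both are polynomials. This contradicts linear independence. So at every fixed tolerance, this student has exponentially small overlap. The argument applies to any measurable rule for choosing $j(x)$.

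Other single densities do much better. For $K=3$, Theorem 1 and Theorem 3 below guarantee the following values, up to logarithmic factors.

| Single density | Precision | Recall | Overlap |
|---|---|---|---|
| Pooled density | $n^{-1}$ | $1$ | $n^{-1}$ |
| One statistic stored in digits | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Two statistics stored in digits | $1$ | $n^{-1}$ | $n^{-1}$ |

One might expect to interpolate between the rows, obtaining for instance precision $n^{-3/4}$ with recall $n^{-1/4}$. Theorem 2 shows that this is impossible.

Regularity also occurs for mixtures. Let $q_1,\dots,q_K$ be the distinct images of a finite Gaussian mixture density under a finite group of orthogonal maps. Suppose that $1,f_1,\dots,f_K$ are linearly independent and that some $A_n$ is nonempty. The average $\bar f$ of the $f_j$ grows quadratically and has minimum below $\epsilon$. Under the density proportional to $e^{-t\bar f}$, the mean of $\bar f$ moves continuously from $\infty$ to $\min\bar f$ as $t$ runs over $(0,\infty)$. It therefore equals $\epsilon$ for some $t$, and by symmetry all $K$ members bind.

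## 4 Typical Sets of Smaller Ensembles

The students in the table come from the following procedure, which has an integer parameter $0\le b\le k-L$.

1. Round $b$ of the binding log-likelihoods to a grid of spacing about $n^{-1/2}$.
2. Store the resulting integers in the leading digits of one log-density, with the pooled log-likelihood in the trailing digits. Its typicality test fixes the $b$ integer sums and confines the pooled sum to an interval.
3. Use each of the other $L-1$ densities to test one further binding log-likelihood.

Each stored statistic improves precision by a factor of about $\sqrt n$. It costs about the same factor in recall, because the test can keep only one value of each integer sum. Our main theorem says that no student does better, up to logarithmic factors.

**Theorem 2.** *Let the ensemble be regular with $k$ binding members, and let $1\le L<k$. Let $a,b\ge1$ be integers with $a+b=k-L+1$. For all large $n$, every student $B$ of size $L$ satisfies*

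$$
\mathrm{Vol}(A_n\cap B)\le(\log n)^C\Big(n^{-a/2}\,\mathrm{Vol}(B)+n^{-b/2}\,\mathrm{Vol}(A_n)\Big).
$$

*Neither $C$ nor the threshold on $n$ depends on the student.*

**Theorem 3.** *Let the ensemble be regular with $k$ binding members, and let $1\le L<k$. Let $a,b\ge0$ be integers with $a+b=k-L$. For all large $n$ there is a student of size $L$, with all tolerances equal to $\epsilon$, that has*

$$
\text{precision}\ge c\,n^{-a/2},\qquad \text{recall}\ge c\,n^{-b/2}(\log n)^{-b}.
$$

The proofs are in Sections A.2 and A.3. The two theorems combine as follows.

**Corollary.** *Let the ensemble be regular with $k$ binding members, and let $1\le L<k$.*

*(i) For $x,y\ge0$, there are students of size $L$ with precision at least $n^{-x/2-o(1)}$ and recall at least $n^{-y/2-o(1)}$ if and only if $\lfloor x\rfloor+\lfloor y\rfloor\ge k-L$.*

*(ii) The supremum of the overlap over students of size $L$ is $n^{-\lceil (k-L)/2\rceil/2}$, up to a power of $\log n$.*

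*Proof.* If $\lfloor x\rfloor+\lfloor y\rfloor\ge k-L$, apply Theorem 3 with $a\le x$ and $b\le y$. Otherwise there are integers $a>x$ and $b>y$ with $a+b=k-L+1$. By Theorem 2, every student has precision at most $2(\log n)^Cn^{-a/2}$ or recall at most $2(\log n)^Cn^{-b/2}$. This proves (i).

The overlap is within a factor of two of the smaller of precision and recall. Taking $a=\lceil(k-L)/2\rceil$ in both theorems proves (ii). ∎

In particular, once two members bind, the overlap of every single density tends to zero. Two further cases are relevant to anomaly detection:

- A single density with constant recall has precision at most $(\log n)^Cn^{-(k-1)/2}$. The pooled density matches this up to the logarithmic factor.
- A conservative student, meaning one with $B\subseteq A_n$, has recall at most $(\log n)^Cn^{-(k-L)/2}$.

The proof of Theorem 2 studies the joint characteristic function of the ensemble's and the student's log-likelihoods, at the frequencies where its modulus is nearly one. If these frequencies involve few directions on the ensemble's side, the student cannot resolve the other directions, and its precision is low. If they involve many directions, they reveal a hidden integer-valued random walk. Acceptance pins down this walk, and recall is low.

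## 5 Related Work

The closest work is Laine and Tomlin (2020), who define the multi-typical set and pose the question studied here. We know of no earlier bound on how well smaller ensembles can approximate it. Typicality tests for learned densities are due to Nalisnick et al. (2019). Choi et al. (2018) combine an ensemble's likelihoods in a different way, and Morningstar et al. (2020) test several statistics of one model. Zhang et al. (2021) and Le Lan and Dinh (2020) prove limitations of detectors that know the true density. Their results concern indistinguishable alternatives and reparametrization, and do not bound the number of densities that a test needs.

The pooled density is a weighted product of experts (Hinton, 2002). Its role here is an instance of Gibbs conditioning (Csiszár, 1984); see Balsubramani (2026) for a recent treatment with log-loss constraints. Polynomial corrections like the one in Theorem 1(i) belong to the theory of dominating points (Ney, 1983; Iltis, 1995). That theory treats fixed statistics, whereas Theorem 2 is uniform over all measurable statistics depending on $n$.

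Storing several sums in the digits of one is an old device. It is used to aggregate integer equations (Glover and Woolsey, 1972) and to represent functions on sets (Zaheer et al., 2017). Chvátal and Hammer (1977) study exact aggregation of inequalities. Wagstaff et al. (2019) prove dimension lower bounds for sum representations with continuous feature maps. They also show that one dimension suffices when both the feature map and the readout are unrestricted. We leave the feature map unrestricted, require only that each sum be compared with an interval, and obtain the optimal rate of approximation.

Our Fourier estimates follow the approach of Halász (1977). The seminorm $D$ below, and the use of Plancherel's identity to relate its level sets to long sums, come from inverse Littlewood–Offord theory as developed by Tao and Vu and by Nguyen and Vu (2011). The Cramer's rule step in Lemma 2 is the classical bound on threshold weights (Muroga et al., 1961). We add a dichotomy between precision and recall, together with a treatment of the student's sharp thresholds that is uniform over all scales.

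## 6 Conclusion

For a regular ensemble and long batches, the number of binding members is exactly the number of densities needed to reproduce the multi-typical set in volume. With fewer densities the best overlap decays polynomially, and we have determined the attainable exponents of precision and recall.

The densities of Theorem 3 are discontinuous and depend on $n$. They serve to show that the lower bound is tight, while the pooled density is the natural choice when constant recall is required. We have not determined the logarithmic factors, or treated ensembles that grow with $n$. Our results also do not concern power against a particular alternative distribution.

## A Appendix

Write $e(x)=\exp(2\pi i x)$ and $\Lambda=\log n$. Inequalities between vectors hold coordinatewise. We use two classical results.

**Stone's local limit theorem (1965).** Let $Y_i\in\mathbb R^j$ be i.i.d. and centered, with finite nonsingular covariance and $|\mathbb Ee(u\cdot Y_1)|<1$ for $u\ne0$. Let $g$ be the centered Gaussian density with that covariance. For each cube $Q$, uniformly in $y$,

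$$
n^{j/2}\Pr\Big(\sum_{i\le n}Y_i\in y+Q\Big)-\mathrm{Vol}(Q)\,g(y/\sqrt n)\to0.
$$

**Esseen's inequality (1966).** For a random vector $Y\in\mathbb R^j$ and a box $Q$ with sides $1/\rho_1,\dots,1/\rho_j$,

$$
\Pr(Y\in Q)\le \frac{C_j}{\rho_1\cdots\rho_j}\int_{|t_i|\le\rho_i\ \forall i}|\mathbb Ee(t\cdot Y)|\,dt .
$$

### A.1 Proof of Theorem 1

Number the binding members $1,\dots,k$. For $j\le k$ put

$$
\mu_j=|\lambda_j|,\qquad F_j=\mathrm{sign}(\lambda_j)f_j-\epsilon .
$$

Then $\mathbb E_rF=0$ and $-\log r=h(r)+\mu\cdot F$. Let $X_1,\dots,X_n$ be i.i.d. from $r$, and set $S=\sum_iF(X_i)$ and $V_n=e^{nh(r)}$. Every measurable set $E$ of batches satisfies

$$
\mathrm{Vol}(E)=V_n\,\mathbb E\big[e^{\mu\cdot S}1_E\big].\tag{1}
$$

**Lemma 1.**

*(a) $A_n\subseteq\{S<0\}$ and $\Pr(\{S<0\}\setminus A_n)=O(n^{-k})$.*

*(b) For some $\alpha>0$, the law of $F(X_1)+\dots+F(X_k)$ dominates $\alpha$ times the uniform law on a cube.*

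*(c) For each surjective linear map $\Pi:\mathbb R^k\to\mathbb R^j$ and each cube $Q\subset\mathbb R^j$, both $\Pr(\Pi S\in Q)$ and $\sup_y\Pr(\Pi S\in y+Q)$ are $\Theta(n^{-j/2})$.*

*Proof.* (a) The inclusion follows from the definitions. On $\{S<0\}\setminus A_n$, the sample average of some $f_j$ differs from its mean by at least a fixed positive amount. Apply Markov's inequality to its $2k$-th central moment.

(b) The partial derivatives $\partial_iF(x)$, over all $i$ and $x$, span $\mathbb R^k$. Otherwise a nontrivial combination of the $F_j$ would be constant. Hence $(x_1,\dots,x_k)\mapsto\sum_iF(x_i)$ has surjective derivative at some point. Complete this map to a local diffeomorphism and change variables, using that $r$ is positive and continuous.

(c) By (b), the covariance of $F$ is nonsingular and $|\mathbb Ee(u\cdot F)|<1$ for $u\neq0$. Apply Stone's theorem to $\Pi F$. ∎

*Proof of Theorem 1.* (i) In (1), split the negative orthant into unit cubes. Since $\mu>0$, Lemma 1(c) gives $\mathrm{Vol}(A_n)\le CV_nn^{-k/2}$. The event $S\in(-1,0)^k$, together with Lemma 1(a), gives the matching lower bound. The student formed by the binding members lies between $A_n$ and $\{S<0\}$, so its excess volume is $O(V_nn^{-k})$.

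(ii) This student is $\{|\mu\cdot S|<1\}$, which has volume $\Theta(V_nn^{-1/2})$. It contains $\{S\in(-c,0)^k\}$ for small $c$, so its intersection with $A_n$ has volume $\Theta(V_nn^{-k/2})$.

(iii) Let $G=-\log m-h(m)$ and $B=T^{(n)}_{\epsilon'}(m)$. If $|\mathbb E_rG|>\epsilon'$, Chernoff's bound and (1) give $\mathrm{Vol}(A_n\cap B)\le V_ne^{-cn}$.

Suppose instead that $|\mathbb E_rG|\le\epsilon'$. The functions $1,\mu\cdot F,G$ are linearly independent in $L^2(r)$. So there is a bounded function $\beta$ with

$$
\mathbb E_r\beta=0,\qquad \mathbb E_r[\beta\,\mu\cdot F]=1,\qquad\mathbb E_r[\beta G]=-\mathbb E_rG .
$$

For small $\eta>0$, the density $r'=(1+\eta\beta)r$ satisfies $|\mathbb E_{r'}G|<\epsilon'$ and $h(r')=h(r)+\eta-O(\eta^2)$. By the law of large numbers, $B\cap T^{(n)}_{\eta/4}(r')$ has probability tending to one under $r'$. Thus $\mathrm{Vol}(B)\ge V_ne^{n\eta/2}$ for large $n$. In both cases the claim follows from (i). ∎

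### A.2 Proof of Theorem 2

We deduce the theorem from an inequality for random walks. Until that deduction, $F$ and $S$ denote the variables in the following statement, and constants depend only on $k$ and $\mu$.

**Proposition.** *Fix $1\le L<k$, $\mu\in(0,\infty)^k$, and integers $a,b\ge1$ with $a+b=k-L+1$. Put $\omega(s)=\min\{1,e^{\mu\cdot s}\}$. Let $(F,G)$ be any random vector in $\mathbb R^k\times\mathbb R^L$ with $F$ uniform on $[0,1]^k$. For i.i.d. copies $(F^{(i)},G^{(i)})$ and any $s_0\in\mathbb R^k$, set*

$$
S=s_0+\sum_{i\le n}F^{(i)},\qquad Z=\sum_{i\le n}G^{(i)}.
$$

*For $n\ge n_0(k,\mu)$ and every product $I=\prod_lI_l$ of bounded open intervals,*

$$
\mathbb E\big[\omega(S)1\{S<0,\ Z\in I\}\big]\le\Lambda^C\Big(n^{-a/2}\,\mathbb E\big[\omega(S)1\{Z\in I\}\big]+n^{-(k+b)/2}\Big).\tag{2}
$$

The proof uses four lemmas. Since $b<k$, additive errors of order $n^{-k}$ are harmless.

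**Lemma 2.** *It suffices to prove (2) under three extra assumptions:*

- *$G$ takes finitely many values;*
- *$2\le|I_l|\le2^{n^{4k}}$ for each $l$;*
- *almost surely, if $Z_l\in I_l$, then $Z_l$ is at distance at least $1$ from both endpoints of $I_l$.*

*Proof.* Split $[0,1]^k$ into $N=n^{3k}$ cells of side $n^{-3}$. Define a random function $g$, constant on each cell, as follows. On a cell containing some $F^{(i)}$, its value is $G^{(i)}$ for the first such $i$. On each other cell, its value is an independent draw from the law of $G$ given that $F$ lies in that cell. Let $\tilde F^{(i)}$ be a fresh uniform point in the cell of $F^{(i)}$.

Given all the $\tilde F^{(i)}$, the values of $g$ are independent with the conditional laws just described. Hence $g$ is independent of the $\tilde F^{(i)}$, which are i.i.d. uniform. Put

$$
\tilde S=s_0-\mathbf 1+\sum_i\tilde F^{(i)},\qquad\tilde Z=\sum_ig(\tilde F^{(i)}).
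$$

Then $S-2\cdot\mathbf 1\le\tilde S\le S$, so $\omega(\tilde S)\le\omega(S)\le C\omega(\tilde S)$. Also $\tilde Z=Z$ unless two samples share a cell, which has probability at most $n^2/N\le n^{-k}$. It therefore suffices to prove (2) for $(\tilde S,\tilde Z)$ with $g$ fixed, and then to average over $g$.

Now fix $l$ and write $I_l=(\alpha,\beta)$. Regard $g_l$ as a vector in $\mathbb R^N$. Then $\tilde Z_l=\nu\cdot g_l$, where $\nu$ is the vector of cell counts. We may assume that some $\nu$ is accepted, since otherwise (2) is trivial.

Consider a linear system in unknowns $(g',\alpha',\beta')\in\mathbb R^{N+2}$. For each count vector $\nu$, require $\nu\cdot g'-\alpha'\ge1$ if $\nu\cdot g_l>\alpha$, and $\nu\cdot g'-\alpha'\le0$ otherwise. Impose the corresponding conditions on $\beta'-\nu\cdot g'$. A large multiple of $(g_l,\alpha,\beta)$ is a solution.

The coefficients are integers of size at most $n$. By Cramer's rule on a minimal face of the solution set, some solution has all entries at most $(N+2)!\,n^{N+2}$ in absolute value. Replacing $(g_l,\alpha,\beta)$ by this solution preserves the event $\{\tilde Z_l\in I_l\}$ and gives the stated properties for large $n$. ∎

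We make these assumptions from now on. Let $\Delta=(\Delta F,\Delta G)$ be the difference of two independent copies of $(F,G)$. Write $\Vert x\Vert$ for the distance from $x$ to $\mathbb Z$, and define

$$
\psi(u,t)=\mathbb E\,e(u\cdot F+t\cdot G),\qquad D(u,t)=\big(\mathbb E\Vert u\cdot\Delta F+t\cdot\Delta G\Vert^2\big)^{1/2}.
$$

The function $D$ is continuous, even and subadditive. The inequality $1-\cos2\pi x\ge8\Vert x\Vert^2$ and Plancherel's identity give, respectively,

$$
|\psi(u,t)|\le e^{-4D(u,t)^2},\qquad\int|\psi(u,t)|^2\,du\le1\quad\text{for each }t.\tag{3}
$$

Set

$$
\sigma_0=\Lambda/\sqrt n,\qquad\sigma=(2L+1)\sigma_0,\qquad\delta=16k^2\sigma,\qquad M=L+b=k-a+1 .
$$

Note that $2\le M\le k$. The next lemma is the low-recall side of the dichotomy.

**Lemma 3.** *Let $\rho_1,\dots,\rho_L>0$. Suppose that $(u_1,t_1),\dots,(u_M,t_M)$ satisfy $D(u_i,t_i)\le\sigma$ and $|t_{il}|\le\rho_l$ for all $i,l$, and that*

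$$
\Big|\sum_iv_iu_i\Big|\ge16k\sigma|v|\quad\text{for all }v\in\mathbb R^M.\tag{4}
$$

*Then $\Pr(S\in Q,\ Z\in Q')\le C\sigma^{k+b}$ for every unit cube $Q$ and every box $Q'$ with sides $1/\rho_l$.*

*Proof.* Rescale $G$ so that every $\rho_l$ is $1$. By Esseen's inequality and (3), it suffices to show that

$$
\mathcal E=\{(u,t):|t|_\infty\le1,\ D(u,t)\le\sigma\}
$$

has volume at most $C\sigma^{k+b}$.

*Step 1: an integer vector that spans $b$ dimensions.* Let $U$ and $T$ be the matrices with rows $u_i$ and $t_i$. Rounding to the nearest integer vector, write

$$
U\Delta F+T\Delta G=J+\eta,\qquad J\in\mathbb Z^M,\qquad\mathbb E|\eta|^2\le k\sigma^2 .
$$

Choose a $b\times M$ matrix $\Pi$ with orthonormal rows and $\Pi T=0$. Then $\Pi J=\Pi U\Delta F-\Pi\eta$.

Let $v\in\mathbb R^b$ be a unit vector. By (4), some coordinate of $U^\top\Pi^\top v$ has size at least $16\sqrt k\,\sigma$. The coordinates of $\Delta F$ are independent with densities at most $1$. So $v\cdot\Pi U\Delta F$ has density at most $1/(16\sqrt k\,\sigma)$, and

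$$
\Pr(v\cdot\Pi J=0)\le\Pr\big(|\eta|>2\sqrt k\,\sigma\big)+\Pr\big(|v\cdot\Pi U\Delta F|\le2\sqrt k\,\sigma\big)\le\tfrac12 .
$$

Thus $b$ independent copies of $J$ are linearly independent with probability at least $2^{-b}$. There are at most $2^k$ sets of $b$ coordinates. For one of them, the restriction $\bar J\in\mathbb Z^b$ has the same property with probability at least $4^{-k}$.

*Step 2: a divisibility event.* Take independent copies $\Delta_0,\dots,\Delta_b$ of $\Delta$, with associated vectors $J_i,\bar J_i,\eta_i$. Consider the $b+1$ determinants obtained by omitting one of $\bar J_0,\dots,\bar J_b$. By exchangeability, with probability at least $2\theta:=4^{-k}/(b+1)$, the determinant omitting $\bar J_0$ is nonzero and has the least $2$-adic valuation among them.

By Cramer's rule and Markov's inequality, there are a constant $H$ and an event $\Gamma$ of probability at least $\theta$ on which:

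- $\bar J_1,\dots,\bar J_b$ form a basis of $\mathbb Q^b$;
- the coordinates of $\bar J_0$ in this basis have odd denominators;
- $|\eta_i|\le H\sigma$ for $0\le i\le b$.

*Step 3: a sum with small density.* Choose a constant $c>0$ with $c((b+2)H+L)<1$ and $c(b+1+L)\le\theta/(4\pi)$. Let $N$ be a power of two in $(c/(2\sigma),c/\sigma]$. Independently of everything else, draw $\kappa$ uniformly from $\{0,\dots,N-1\}^b$ and $\xi$ uniformly from $[0,c]^L$. Put

$$
Y=N\Delta_0+\sum_{i=1}^b\kappa_i\Delta_i+(0,\xi).
$$

We claim that the measure $\Pr(\Gamma,\ Y\in\cdot)$ has density at most $c^{-L}N^{-k-b}$.

Condition on $\Delta_1,\dots,\Delta_b$. Given also $\kappa$, the density is at most $c^{-L}N^{-k}$, by the randomness of $\Delta F_0$ and $\xi$. So it suffices to show that, on $\Gamma$, the value of $Y$ determines $\kappa$.

Suppose that $(\Delta_0,\kappa,\xi)$ and $(\Delta_0',\kappa',\xi')$ both lie in $\Gamma$ and give the same $Y$. Applying the matrix $(U\ \,T)$ gives

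$$
N(J_0-J_0')+\sum_{i=1}^b(\kappa_i-\kappa_i')J_i=-N(\eta_0-\eta_0')-\sum_{i=1}^b(\kappa_i-\kappa_i')\eta_i-T(\xi-\xi').
$$

The left side is an integer vector, and the right side has sup norm at most $c((b+2)H+L)<1$. So both vanish. Expanding in the basis $\bar J_1,\dots,\bar J_b$ shows that $\kappa_i-\kappa_i'$ is $N$ times a rational with odd denominator. Since $N$ is a power of two, it divides $\kappa_i-\kappa'_i$. Hence $\kappa=\kappa'$, which proves the claim.

*Step 4: Plancherel.* For $(u,t)\in\mathcal E$,

$$
\mathbb E\Vert(u,t)\cdot Y\Vert\le(b+1)N\sigma+Lc\le\theta/(4\pi).
$$

Since $|e(x)-1|\le2\pi\Vert x\Vert$, we get $|\mathbb E[1_\Gamma\, e((u,t)\cdot Y)]|\ge\theta/2$. Plancherel's identity and Step 3 now give

$$
(\theta/2)^2\,\mathrm{Vol}(\mathcal E)\le c^{-L}N^{-k-b}\le C\sigma^{k+b}.\qquad∎
$$

We next split the sharp cutoff $1\{Z\in I\}$ into smooth pieces. Fix a function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[1,2]$, is supported in $(1/2,3)$, and satisfies $|\hat\varphi(t)|\le Ce^{-c\sqrt{|t|}}$. For example, convolve $1_{[0.8,\,2.2]}$ with the uniform densities on $[-0.1j^{-2},0.1j^{-2}]$ for all $j\ge1$.

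Write $I_l=(\alpha_l,\beta_l)$. Let the width $w_l$ range over $|I_l|/4,\ |I_l|/8,\dots$, stopping at the first value that is at most $1$. A *bump* is a product $\Phi(z)$ of $L$ factors, where factor $l$ is either $\varphi((z_l-\alpha_l)/w_l)$ or $\varphi((\beta_l-z_l)/w_l)$. By Lemma 2, there are at most $n^C$ bumps, and almost surely

$$
1\{Z\in I\}\le\sum_\Phi\Phi(Z)\le6^L\,1\{Z\in I\}.\tag{5}
$$

Call $(u,t)$ *resonant* for $\Phi$ if $D(u,t)\le\sigma_0$ and $|t_l|\le\Lambda^3/w_l$ for all $l$. Call $\Phi$ *flat* if there is a subspace $W\subset\mathbb R^k$ of dimension $k-a$ such that $\mathrm{dist}(u,W)\le\delta$ for every resonant $(u,t)$.

Let $\Omega=[-C_0\Lambda,0]^k$, where $C_0=k/\min_j\mu_j$. Then $\omega(s)\le n^{-k}$ whenever $s<0$ and $s\notin\Omega$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$, uniformly in $G,I,s_0$ and $\Phi$. The next lemma is the low-precision side of the dichotomy.

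**Lemma 4.** *If $\Phi$ is flat, then*

$$
\mathbb E\big[\omega(S)1\{S\in\Omega\}\Phi(Z)\big]\le C\Lambda^{4a}n^{-a/2}\,\mathbb E\big[\omega(S)\Phi(Z)\big]+\text{negligible}.
$$

*Proof.* We have $\Vert\hat\Phi\Vert_{L^1}\le C$. By (3) and Fourier inversion, the measure $\mathbb E[\Phi(Z)1\{S\in\cdot\}]$ has the continuous nonnegative density

$$
g(s)=\iint\hat\Phi(t)\,\psi(u,t)^n\,e\big(u\cdot(s_0-s)\big)\,du\,dt ,
$$

and the integrand has $L^1$ norm at most $C$. The region where some $|t_l|>\Lambda^3/w_l$ contributes $O(e^{-c\Lambda^{3/2}})$. Where $D>\sigma_0$, we have $|\psi|^n\le e^{-\Lambda^2}|\psi|^2$. So restricting the integral to resonant pairs makes a negligible error, uniformly in $s$.

Choose an orthonormal basis $v_1,\dots,v_a$ of $W^\perp$, with signs such that $\mu\cdot v_i\ge0$. For $y\in[0,1]^a$ put

$$
v(y)=\frac1{2\pi k\delta}\sum_iy_iv_i .
$$

For resonant pairs, $|2\pi u\cdot v(y)|\le1$. Replace $e(-u\cdot v(y))$ by its Taylor polynomial of degree $p=\lceil\Lambda\rceil$. The error is at most $1/(p+1)!$, which is negligible. Thus for each $s$, the function $y\mapsto g(s+v(y))$ differs negligibly on $[0,1]^a$ from a complex polynomial $P$ of degree at most $p$.

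Such a polynomial satisfies $|P(0)|\le(p+1)^{2a}\int_{[0,1]^a}|P|$. Indeed, in each variable the Legendre reproducing kernel on $[0,1]$ is bounded by $\sum_{j=0}^p(2j+1)=(p+1)^2$. Hence

$$
g(s)\le C\Lambda^{2a}\int_{[0,1]^a}g(s+v(y))\,dy+\text{negligible}.
$$

Multiply by $\omega(s)$, use $\omega(s)\le\omega(s+v(y))$, integrate over $s\in\Omega$, and substitute $s'=s+v(y)$. For fixed $s'$, the set $\{y:s'-v(y)\in\Omega\}$ has diameter at most $C\Lambda\delta$. Its volume is therefore at most $C(\Lambda^2/\sqrt n)^a$, which gives the claim. ∎

There are too many bumps to apply Lemma 3 to each one separately. The last lemma sorts the relevant widths into $O(\log n)$ classes.

**Lemma 5.** *Let $i_*=\lceil k\log_2n\rceil$. For each $l$ there is a sequence $\rho_0=1/|I_l|,\rho_1,\rho_2,\dots$ with $\rho_{i+1}\ge2\rho_i$, possibly ending with $\infty$, that has the following properties.*

*(a) If $\rho_i<\infty$, every real $t$ with $|t|\le\rho_{i+1}$ is within $2\rho_i$ of some $t'$ with $D(0,t'\mathbf e_l)\le2\sigma_0$.*

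*(b) If $\rho_{i_*}$ is defined and finite, then $Z_l$ lies in any given interval of length $1/\rho_{i_*}$ with probability at most $Cn^{-k}$.*

*Proof.* The set $\mathcal T=\{t:D(0,t\mathbf e_l)\le\sigma_0\}$ is closed and symmetric, and it contains $0$. Let $\tau_i$ be the least $t\ge0$ with $\mathrm{dist}(t,\mathcal T)\ge\rho_i$, or $\infty$ if there is none. Then $\tau_i\ge\rho_i$. Put $\rho_{i+1}=2\tau_i$.

If $|t|\le\rho_{i+1}$, then $t/2$ is within $\rho_i$ of a point of $\mathcal T$. Doubling that point proves (a).

By induction, $\sum_{j<i}\tau_j<\rho_i$. Two distinct subsets of $\{\tau_0,\dots,\tau_{i_*-1}\}$ therefore have sums whose difference is at distance less than $\rho_j$ from $\pm\tau_j$, where $j$ is the largest index at which the subsets differ. This difference is not in $\mathcal T$. By subadditivity of $D$, the $2^{i_*}$ translates of

$$
\mathcal T'=\{t:\ |t|\le\rho_{i_*},\ D(0,t\mathbf e_l)\le\sigma_0/2\}
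$$

by these subset sums are disjoint. They all lie in $[-\rho_{i_*},2\rho_{i_*}]$, so $\mathcal T'$ has measure at most $3\rho_{i_*}n^{-k}$. On the rest of $[-\rho_{i_*},\rho_{i_*}]$, (3) gives $|\psi(0,t\mathbf e_l)|^n\le e^{-\Lambda^2}$. Esseen's inequality proves (b). ∎

*Proof of the Proposition.* By (5), the left side of (2) is at most

$$
n^{-k}+\sum_\Phi\mathbb E\big[\omega(S)1\{S\in\Omega\}\Phi(Z)\big].
$$

Write $\rho_{l,i}$ for the sequence of Lemma 5 in coordinate $l$. Say that factor $l$ of a bump has *level* $i$ if $\rho_{l,i}\le\Lambda^3/w_l<\rho_{l,i+1}$. A factor of level at least $i$ is supported within distance $3\Lambda^3/\rho_{l,i}$ of an endpoint of $I_l$. We bound the sum over three families that together contain all bumps.

*Flat bumps.* By Lemma 4 and (5), these contribute at most $C\Lambda^{4a}n^{-a/2}\,\mathbb E[\omega(S)1\{Z\in I\}]$, plus a negligible term. Here we use that there are only $n^C$ bumps.

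*Bumps with a factor of level at least $i_*$.* By Lemma 5(b) and (5), these contribute at most $C\Lambda^3n^{-k}$ in total.

*The remaining bumps.* Group them by their levels $(i_1,\dots,i_L)$. There are at most $C\Lambda^L$ groups. Fix a nonempty group and one bump in it, which is not flat.

By compactness of the Grassmannian, this bump has a finite set of resonant pairs whose $u$-components are not all within $\delta$ of any one subspace of dimension $M-1=k-a$. Among these components, choose $u_1,\dots,u_{M-1}$ spanning a parallelepiped of maximal $(M-1)$-dimensional volume. This volume is positive. Then choose $u_M$ at distance more than $\delta$ from their span.

By maximality, each of $u_1,\dots,u_M$ is at distance more than $\delta$ from the span of the others. So $|\sum_iv_iu_i|\ge\delta|v|_\infty$ for all $v$, and (4) holds.

Let $t_1,\dots,t_M$ be the corresponding $t$-components. Apply Lemma 5(a) to each of their coordinates and subtract the resulting $t'$. This leaves the $u_i$ unchanged and makes coordinate $l$ at most $2\rho_{l,i_l}$ in size. The new pairs have $D\le\sigma_0+2L\sigma_0=\sigma$. Lemma 3 therefore applies with $\rho_l=2\rho_{l,i_l}$.

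All bumps in the group are supported in $2^L$ boxes with sides $3\Lambda^3/\rho_{l,i_l}$, and their sum is at most $6^L$. The set $\Omega$ is covered by $C\Lambda^k$ unit cubes. So the whole group contributes at most $C\Lambda^{k+3L}\sigma^{k+b}$.

Adding these bounds proves (2). ∎

*Proof of Theorem 2.* Return to the notation of Section A.1. Put $G_l=-\log m_l-h(m_l)$, so that $B$ is the event that $\sum_iG(X_i)$ lies in $\prod_l(-n\epsilon_l,n\epsilon_l)$. Suppose first that $G$ is finite everywhere.

Divide the samples into $\lfloor n/k\rfloor$ blocks of size $k$ and a remainder. By Lemma 1(b), we can mark the blocks independently, each with probability $\alpha$, so that the sum of $F$ over a marked block is uniform on a fixed cube. To do so, mark each block with conditional probability equal to the Radon–Nikodym derivative of the dominated measure, evaluated at its block sum.

Except with probability $e^{-cn}$, at least $n'=\lfloor\alpha n/(3k)\rfloor$ blocks are marked. Condition on the marks and on all samples outside the first $n'$ marked blocks. The sums of $(F,G)$ over those blocks are then i.i.d. After translating and rescaling the cube, the Proposition applies with $n'$ steps. The conditioned samples only change $s_0$ and translate $I$. Averaging over the conditioning gives

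$$
\mathbb E\big[\omega(S)1\{S<0\}1_B\big]\le\Lambda^C\Big(n^{-a/2}\,\mathbb E[\omega(S)1_B]+n^{-(k+b)/2}\Big).\tag{6}
$$

If some $m_l$ vanishes, replace the value $G_l=+\infty$ by a finite value and let it tend to infinity. The indicators converge pointwise to $1_B$, so (6) still holds by dominated convergence.

Multiply (6) by $V_n$. By (1) and Lemma 1(a), the left side becomes at least $\mathrm{Vol}(A_n\cap B)$, and $V_n\mathbb E[\omega(S)1_B]\le\mathrm{Vol}(B)$. By Theorem 1(i), $V_nn^{-k/2}\le C\,\mathrm{Vol}(A_n)$. This proves the theorem. ∎

### A.3 Proof of Theorem 3

We first show that every interval test on a bounded statistic over a ball is a typicality test.

**Lemma 6.** *Let $\mathcal X_0\subset\mathbb R^d$ be a ball, let $G:\mathcal X_0\to\mathbb R$ be bounded and measurable, and let $I$ be a nonempty bounded open interval. For every $n$ and $\epsilon>0$ there is a density $m$ with finite entropy such that*

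$$
T^{(n)}_\epsilon(m)=\Big\{x^n\in\mathcal X_0^n:\sum_iG(x_i)\in I\Big\}.
$$

*Proof.* After an affine change of $G$, we may take $I=(-n\epsilon,n\epsilon)$. Let $\gamma=\int_{\mathcal X_0}Ge^{-G}$. Choose $v$ with $v\gamma\le0$ and $|v|>n(\epsilon+\sup|G|)$. Choose a set $\mathcal Y$, disjoint from $\mathcal X_0$, of volume $-\gamma e^v/v$, and extend $G$ by the value $v$ on $\mathcal Y$.

Let $m\propto e^{-G}$ on $\mathcal X_0\cup\mathcal Y$, and let $m=0$ elsewhere. Then $\mathbb E_mG=0$, so $-\log m-h(m)=G$ on $\mathcal X_0\cup\mathcal Y$. A batch with a point outside this set is atypical. By the choice of $v$, so is a batch with a point in $\mathcal Y$. The remaining batches are typical exactly when $\sum_iG(x_i)\in I$. ∎

*Proof of Theorem 3.* Use the notation of Section A.1. Choose a ball $\mathcal X_0$ whose complement has $r$-probability at most $n^{-k-1}$. Put $\zeta=1/(\Lambda\sqrt n)$. For $j\le b$, define

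$$
J_j=\lfloor F_j/\zeta\rfloor,\qquad\eta_j=F_j-\zeta J_j\in[0,\zeta),\qquad N_j=\sum_iJ_j(X_i).
$$

By Hoeffding's inequality for the sums of the $\eta_j$, except with probability $2be^{-2\Lambda^2}$,

$$
|S_j-\zeta N_j-n\mathbb E\eta_j|\le1\quad\text{for all }j\le b.\tag{7}
$$

Let $\mathcal Z$ be the set of $z\in\mathbb Z^b$ with $|\zeta z_j+n\mathbb E\eta_j|\le2$ for all $j$. Then $|\mathcal Z|\le(5/\zeta)^b$. When $b=0$, this set consists of the empty vector. For $z\in\mathcal Z$, let $B_z$ be the set of batches in $\mathcal X_0^n$ satisfying

$$
N=z,\qquad-|\mu|_1<\mu\cdot S<0,\qquad-1<S_j<0\quad(b<j<b+L).
$$

*Each $B_z$ is a student of size $L$.* The functions $F$ and $J$ are bounded on $\mathcal X_0$. Take $H$ large and put

$$
G_1=\mu\cdot F+\sum_{j\le b}H^jJ_j .
$$

The first two conditions then hold exactly when $\sum_iG_1(X_i)-\sum_jH^jz_j\in(-|\mu|_1,0)$. Indeed, if $N\ne z$, the term $H^j(N_j-z_j)$ at the largest differing index dominates all the others. Apply Lemma 6 to $G_1$ and to each of the $L-1$ remaining conditions.

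*Some $B_z$ has the required precision and recall.* The sets $B_z$ are disjoint. By (7) and Lemma 1(a), the set $A_n\cap\bigcup_zB_z$ contains $\{S\in(-1,0)^k\}$ up to an event of probability $O(n^{-k})$. By (1), Lemma 1(c) and Theorem 1(i),

$$
P:=\sum_z\mathrm{Vol}(A_n\cap B_z)\ge c\,\mathrm{Vol}(A_n).
$$

On $\bigcup_zB_z$ we have $e^{\mu\cdot S}\le1$. If (7) also holds, the $b+L$ linear forms $S_1,\dots,S_{b+L-1},\ \mu\cdot S$ are bounded by constants. They are linearly independent, because $b+L-1<k$ and $\mu_k>0$. Hence Lemma 1(c) gives

$$
R:=\sum_z\mathrm{Vol}(B_z)\le CV_nn^{-(b+L)/2}\le Cn^{a/2}\,\mathrm{Vol}(A_n).
$$

Finally, some $z\in\mathcal Z$ satisfies

$$
\mathrm{Vol}(A_n\cap B_z)\ge\frac P2\Big(\frac1{|\mathcal Z|}+\frac{\mathrm{Vol}(B_z)}R\Big),
$$

because both sides sum to $P$ over $z$. For this $z$, the recall is at least $c/|\mathcal Z|\ge c\,n^{-b/2}\Lambda^{-b}$, and the precision is at least $P/(2R)\ge c\,n^{-a/2}$. ∎
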